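# Differentiating Through Dykstra's Projection: Two Sets Are Stable, Three Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end learning methods such as ProjectNet enforce constraints by running $k$ sweeps of Dykstra's algorithm and backpropagating through them. The sweeps converge to the exact projection. We ask whether their Jacobians converge as well, and find that the answer depends on the number of sets into which the feasible region is split. For two convex sets, the worst-case Lipschitz constant of $k$ sweeps is $\sqrt{k/2}+O(1)$. For two polyhedra, the Jacobians converge to the true Jacobian almost everywhere, with no nondegeneracy assumption. Both statements fail for three sets, even for two affine subspaces and the nonnegative orthant. On an open set of inputs that all project to one vertex, the error of the algorithm can reproduce exactly, up to a geometric factor, the bounded orbits of any recurrent ReLU network with rational weights. Consequently, the iterates can converge geometrically while their Jacobians grow geometrically almost everywhere on an open set. For one fixed rational instance, it is undecidable whether the gradients vanish or explode on a given box of inputs. Averaging the projections restores the two-set guarantees for any number of constraints.

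## 1. Introduction

A learning model that outputs decisions must output feasible ones. A natural way to arrange this is to project onto the feasible region. Exact projection is expensive, so one may write the region as an intersection of simple sets and run a few sweeps of Dykstra's algorithm over them. Cristian, Harsha, Perakis and Quanz (2025) use this truncated projection $\tilde\pi^k$ in every layer of their ProjectNet architecture.

Training depends on the derivative of $\tilde\pi^k$, whereas the classical theory concerns its value. It is tempting to assume that $\tilde\pi^k$ inherits the behavior of the exact projection $\pi$. Cristian et al. reason that its gradient tends to zero as the iterates approach a vertex, and base their advice on the choice of $k$ on this. Their generalization bound is proved for $\pi$ and uses its nonexpansiveness. We ask whether $\tilde\pi^k$ has either property.

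For example, consider the region $\{x: Ax=b,\ x\ge0\}$. One can project onto all the equations at once and then onto the orthant. One can also divide the equations into two groups and visit three sets. The two layers have the same limit, and both converge geometrically. We show that the first gives asymptotically correct gradients at almost every input. The second can give exponentially large gradients almost everywhere on an open set where the correct gradient is zero.

Our contributions are as follows.

1. **Sharp stability for two sets.** The worst-case Lipschitz constant of $\tilde\pi^k$ lies between $\frac12\sqrt{2k-1}-\frac14$ and $\frac12\sqrt{2k-1}+\frac12$ (Theorem 1). For two polyhedra, the Jacobian errors are square summable at almost every input (Theorem 2).
2. **Universality for three sets.** Dykstra's algorithm on two affine subspaces and an orthant simulates recurrent ReLU networks exactly, on an open set of inputs (Theorem 3). Each simulated iteration shrinks the signal by an absolute constant, however expansive the network is.
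3. **Exploding and undecidable gradients.** The Jacobians can diverge geometrically almost everywhere on an open set where $\pi$ is constant (Corollary 1). No algorithm distinguishes this behavior from geometric decay (Corollary 2).
4. **Other splittings.** The negative results persist when the constraints are visited one at a time. The positive results hold for any number of sets if the projections are averaged (Propositions 1 and 2).

### 1.1. Related Literature

**Dykstra's algorithm.** The method is due to Dykstra (1983) and Boyle and Dykstra (1986). Deutsch and Hundal (1994) prove geometric convergence for polyhedra. It is block coordinate ascent on a dual problem (Gaffke and Mathar 1989, Tibshirani 2017), and it can stall for arbitrarily long (Bauschke et al. 2020). These results follow the iterates from a fixed input. We study their dependence on the input. The contrast between two and three sets recalls that for multi-block ADMM (Chen et al. 2016), although there the iterates themselves diverge.

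**Differentiating iterative solvers.** The closest work is Bolte, Pauwels and Vaiter (2022). They prove almost everywhere convergence of unrolled derivatives for nonsmooth iterations that are strict contractions. They also give a heavy-ball example in which automatic differentiation diverges at one parameter value, where the trajectory sits on a kink. Our divergence concerns classical Jacobians and holds almost everywhere on an open set.

Bertrand et al. (2022) prove convergence of Jacobians for proximal gradient and coordinate descent, assuming nondegeneracy and strong convexity on the support. Such assumptions can fail for the dual problem at a degenerate vertex, and Theorem 2 does not need them. Scieur et al. (2022) study a transient growth of unrolled derivatives that is followed by convergence. Rashwan et al. (2025) avoid unrolling in a Dykstra layer by using a surrogate gradient.

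**Computation by piecewise affine maps.** Iterated piecewise affine maps can simulate Turing machines (Koiran et al. 1994, Siegelmann and Sontag 1995; see Bournez et al. 2026 for narrow ReLU networks), and their stability is undecidable (Blondel et al. 2001). The encoding of a counter machine in Corollary 2 is a standard device from this literature. The new step is to embed such maps, including expanding ones, in Dykstra's algorithm. One ingredient is the classical observation that a stable linear iteration can become unstable under asynchronous updates (Chazan and Miranker 1969).

**Paper organization:** Section 2 defines the layer. Section 3 treats two sets and Section 4 treats three. Section 5 extends the results to other splittings.

## 2. The truncated projection layer

Let $\mathcal P_1,\dots,\mathcal P_J\subseteq\mathbb R^d$ be closed convex sets with nonempty intersection $\mathcal P$. Write $\pi_j$ and $\pi$ for the Euclidean projections onto $\mathcal P_j$ and $\mathcal P$. Given an input $w$, Dykstra's algorithm starts from $x=w$ and corrections $z_1=\dots=z_J=0$. One *sweep* performs
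$$(x,z_j)\leftarrow\big(\pi_j(x+z_j),\ x+z_j-\pi_j(x+z_j)\big),\qquad j=1,\dots,J.$$
The identity $x+\sum_jz_j=w$ is preserved. We let $\tilde\pi^k(w)$ be the value of $x$ after $k$ sweeps. Jacobians are denoted by $D$, and $y^+=\max(y,0)$ is taken coordinatewise.

We use three standard facts.

* **(F1)** $\tilde\pi^k(w)\to\pi(w)$ for every $w$ (Boyle and Dykstra 1986).
* **(F2)** The maps $\pi_j$ and $R_j=I-\pi_j$ are firmly nonexpansive. That is, a difference $a$ of inputs and the resulting difference $b$ of outputs satisfy $\|b\|^2+\|a-b\|^2\le\|a\|^2$, or equivalently $\langle b,b-a\rangle\le0$. If a composition of two firmly nonexpansive maps of $\mathbb R^d$ has a fixed point, its iterates converge to one (Bauschke and Combettes 2017, Chapters 4–5).
* **(F3)** Projection onto a polyhedron $\mathcal P_j$ is piecewise affine. Let $x=\pi_j(u)$, and let $C$ be the intersection of the tangent cone at $x$ with $(u-x)^\perp$. Then $\pi_j(u+\delta)=x+\pi_C(\delta)$ for all small $\delta$ (the reduction lemma; Dontchev and Rockafellar 2009, Section 2E).

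For polyhedra, therefore, $\pi$ and all the maps $\tilde\pi^k$ are differentiable outside a single null set.

## 3. Analytical properties for two sets

For $J=2$, write $p_k,q_k$ for the corrections after $k$ sweeps. Then $q_0=0$ and
$$p_k=R_1(w-q_{k-1}),\qquad q_k=R_2(w-p_k),\qquad \tilde\pi^k(w)=\pi_2(w-p_k)=w-p_k-q_k. \tag{1}$$

### 3.1. The Lipschitz constant

**Theorem 1 (Sharp stability).** *For any two intersecting closed convex sets and any $k\ge1$,*
$$\operatorname{Lip}(\tilde\pi^k)\le\tfrac12\sqrt{2k-1}+\tfrac12 .$$
*For every $k\ge 1$ there are two intersecting polytopes in $\mathbb R^4$ with $\operatorname{Lip}(\tilde\pi^k)\ge\frac12\sqrt{2k-1}-\frac14$.*

Thus arguments that use nonexpansiveness of $\pi$ do not transfer directly to the truncated layer. The loss is at most of order $\sqrt k$, independently of the dimension and of the sets.

*Proof. Upper bound.* Compare the inputs $w+h$ and $w$, and let $\delta p_i,\delta q_i$ be the differences of the corrections. Put
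$$u_0=h,\qquad u_{2i-1}=\delta p_i,\qquad u_{2i}=h-\delta q_i.$$
Let $c_t=0$ for odd $t$ and $c_t=h$ for even $t$. By (1) and (F2),
$$\langle u_t-c_t,\ u_t-u_{t-1}\rangle\le0. \tag{2}$$
For $t=1$ this says $\|u_1-h/2\|\le\|h\|/2$. With $d_t=u_t-u_{t-1}$, it also gives
$$\|u_t-\tfrac h2\|^2-\|u_{t-1}-\tfrac h2\|^2=2\langle u_t-\tfrac h2,d_t\rangle-\|d_t\|^2\le2\langle c_t-\tfrac h2,d_t\rangle-\|d_t\|^2\le\tfrac14\|h\|^2 .$$
Hence $\|u_t-h/2\|\le\frac12\sqrt t\,\|h\|$. By (1), the outputs differ by at most $\|h-u_{2k-1}\|$, which proves the bound.

*Lower bound.* We first find a planar sequence with equality in (2). Let $h=u_0=(1,0)$ and $u_t=h/2+((-1)^t/4,\ y_t)$ for $t\ge1$. Here $y_1=\sqrt3/4$, and $y_t$ is the positive root of $y_t(y_t-y_{t-1})=1/8$ for $t\ge2$. Substitution shows equality in (2). The numbers $\bar y_t=\frac12\sqrt t-\frac14$ satisfy $\bar y_1\le y_1$ and
$$\bar y_t(\bar y_t-\bar y_{t-1})=\frac{2\sqrt t-1}{8(\sqrt t+\sqrt{t-1})}\le\frac18 .$$
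So $y_t\ge\bar y_t$ by induction.

Next we build, in a second plane, a trajectory that visits distinct exposed points. Fix $\epsilon>0$ and set $a_0=\beta_0=0$. Define $a_t,\beta_t$ by
$$a_t=a_{t-1}+\beta_t^2/2,\qquad(1+a_t)\beta_t=\epsilon-a_{t-1}\beta_{t-1}.$$
This is an increasing cubic equation in $\beta_t$, so it has a unique real solution. As $\epsilon\to0$, induction gives $a_t=t\epsilon^2/2+O(\epsilon^4)$ and $\beta_t=\epsilon-(2t-1)\epsilon^3/2+O(\epsilon^5)$. Choose $\epsilon$ so that $\beta_1,\dots,\beta_{2k}$ are positive and distinct. For $0\le t\le2k$ put
$$x_t=\big((-1)^t\beta_t^2/2,\ \beta_t\big),\qquad n_t=a_t\big((-1)^{t+1},\ \beta_t\big).$$
For $t\ge1$ we have $x_t+n_t+n_{t-1}=(0,\epsilon)$. Moreover,
$$\langle n_t,-x_t\rangle=-\tfrac12a_t\beta_t^2<0,\qquad\langle n_t,x_j-x_t\rangle=-\tfrac12a_t(\beta_j-\beta_t)^2<0 \tag{3}$$
whenever $j\ne t$ has the parity of $t$.

Let $V_t=(u_t-c_t)^\perp$ for $1\le t<2k$, and let $V_{2k}=\mathbb R^2$. Define $\mathcal P_1$ as the convex hull of the origin and the sets $\{x_t\}\times(V_t\cap[-1,1]^2)$ with $t$ odd. Define $\mathcal P_2$ in the same way with $t$ even.

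For small $\zeta$, the projection of $(x_t+n_t,\zeta)$ onto the polytope of that parity is $(x_t,\pi_{V_t}\zeta)$. Indeed, the variational inequality for the projection holds with equality on the generating set indexed by $t$, and strictly on the others by (3).

Now run the algorithm from $((0,\epsilon),\delta h)$ with $\delta$ small. Equality in (2) means that $u_t-c_t$ is the component of $u_{t-1}-c_t$ orthogonal to $V_t$. By induction, projection number $t<2k$ produces the correction $(n_t,(-1)^{t+1}\delta(u_t-c_t))$. The final output is $(x_{2k},\delta(h-u_{2k-1}))$. Varying $\delta$ gives $\operatorname{Lip}(\tilde\pi^k)\ge y_{2k-1}\ge\bar y_{2k-1}$. ∎

### 3.2. Convergence of the Jacobians

**Theorem 2 (Correct gradients for two polyhedra).** *Let $\mathcal P_1,\mathcal P_2$ be intersecting polyhedra. For almost every $w$,*
$$\sum_{k\ge1}\|D\tilde\pi^k(w)-D\pi(w)\|^2<\infty .$$

For the splitting into $\{Ax=b\}$ and $\{x\ge0\}$, this confirms the reasoning of Cristian et al. at almost every input, including at degenerate vertices.

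*Proof.* Describe the polyhedra by inequalities $a_i^Tx\le b_i$, and let $x^*=\pi(w)$. By (1), the sequence $w-q_k$ is generated by the composition of the firmly nonexpansive maps $R_1$ and $y\mapsto w-R_2(w-y)$. The KKT conditions at $x^*$ provide a fixed point. So $(p_k,q_k)$ converges to some $(p,q)$. By (1) and (F1), $w=x^*+p+q$, and $p,q$ are normal at $x^*$ to $\mathcal P_1,\mathcal P_2$ respectively.

Let $I$ index all constraints tight at $x^*$. Write $p$ and $q$ as combinations, with strictly positive coefficients, of tight normals of their own polyhedra, indexed by $I_1$ and $I_2$. Put
$$Z_0=\{a_i:i\in I\}^\perp,\qquad Z_j=\operatorname{span}\{a_i:i\in I_j\}\quad(j=1,2).$$
Then $w$ lies in the affine space $\{x:a_i^Tx=b_i,\ i\in I\}+Z_1+Z_2$. There are finitely many spaces of this form, and we discard the inputs lying in a proper one. Thus $Z_0+Z_1+Z_2=\mathbb R^d$. We also discard the null set where $\pi$ or some $p_k,q_k$ is not differentiable.

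Fix a direction $h=h_0+h_1+h_2$ with $h_j\in Z_j$. The KKT conditions give $\pi(w+sh)=x^*+sh_0$ for small $s$, so $D\pi(w)h=h_0$.

Apply (F3) to $\pi_1$ at $x^*+p$ and to $\pi_2$ at $x^*+q$. The cone for $\pi_j$ contains the subspace $Z_0$ and is orthogonal to $Z_j$. Hence
$$R_j\big(u+s(h_0+h_j)\big)=R_j(u)+sh_j$$
for $u$ near the respective point and $s$ small. Therefore, for all large $k$, the shifted sequence $(p_k+sh_1,q_k+sh_2)$ satisfies the recursion (1) with input $w+sh$.

Compare it with the actual sequence for $w+sh$ using (F2), and let $s\to0$. With $\alpha_k=Dp_k(w)h-h_1$ and $\beta_k=Dq_k(w)h-h_2$, we obtain
$$\|\beta_k\|^2+\|\alpha_k+\beta_k\|^2\le\|\alpha_k\|^2\le\|\beta_{k-1}\|^2$$
for large $k$. Thus $\sum_k\|\alpha_k+\beta_k\|^2<\infty$. Finally, $D\tilde\pi^k(w)h-h_0=-(\alpha_k+\beta_k)$. Summing over a basis of directions completes the proof. ∎

## 4. Universality for three sets

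We now consider the splitting
$$\mathcal P_1=\{x:A_1x=b_1\},\qquad\mathcal P_2=\{x:A_2x=b_2\},\qquad\mathcal P_3=\mathbb R^d_+ . \tag{4}$$
Call an instance *regular* if its data are rational, the rows of $A_1$ and $A_2$ are jointly independent, and $\mathcal P$ contains a strictly positive point.

A *network* is a map $\Phi:\mathbb R^m\to\mathbb R^m$ obtained by composing layers $\xi\mapsto(W_l\xi)^+$, $l=1,\dots,\ell$, with rational matrices of any compatible sizes. Biases can be represented by carrying an extra positive coordinate. An *open polytope* is a nonempty bounded set defined by finitely many strict rational linear inequalities. Throughout,
$$\kappa=2^{-32}.$$

**Theorem 3 (Exact simulation).** *Let $\Phi$ be a network and $\Omega$ an open polytope with $\sup_n\sup_{\xi\in\Omega}\|\Phi^n(\xi)\|<\infty$. Then there are a regular instance of (4), a vertex $x^*$ of $\mathcal P$, an open polytope $U\subset\mathbb R^d$, a rational affine map $\iota$ with $\iota(U)=\Omega$, and $\rho\in(0,1)$ with the following properties.*

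*(a) On $U$ we have $\pi=x^*$, and $\|\tilde\pi^k-x^*\|=O(\rho^k)$ uniformly.*

*(b) There are positive integers $N,k_0$ and linear maps $\Lambda_0,\dots,\Lambda_{N-1}$ such that*
$$\Lambda_i\big(\tilde\pi^{\,k_0+nN+i}(w)-x^*\big)=\kappa^n\,\Phi^n(\iota(w))\qquad(w\in U,\ n\ge0,\ 0\le i<N).$$

*(c) If $Q\subseteq U$ and $\sup_n\operatorname{Lip}(\Phi^n|_{\iota(Q)})<\infty$, then $\operatorname{Lip}(\tilde\pi^k|_Q)=O(\rho^k)$.*

The constant $\kappa$ does not depend on $\Phi$. We can therefore choose a network that stretches faster than $\kappa$ shrinks. We draw two consequences before giving the proof.

**Corollary 1 (Exploding gradients at a vertex).** *There are a regular instance of (4), a nonempty open set $U$ on which $\pi$ equals a fixed vertex, and constants $C,c>0$ and $0<\rho<1<\lambda$ such that, for almost every $w\in U$ and all $k\ge k_0$,*
$$\|\tilde\pi^k(w)-\pi(w)\|\le C\rho^k\qquad\text{and}\qquad\|D\tilde\pi^k(w)\|\ge c\lambda^k .$$

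*Proof.* The network $(s,y)\mapsto\big(s^+,(2y^+-4(y-s/2)^+)^+\big)$ fixes $s>0$ and acts on $y\in[0,s]$ as the tent map, with slopes $\pm2$. Let $\Phi$ be its 33rd iterate, and let $\Omega=\{1<s<2,\ 0<y<s\}$. The second coordinate of $\kappa^n\Phi^n$ has one-sided slopes $\pm2^n$ in $y$.

Choose $h$ that the linear part of $\iota$ maps to $(0,1)$. By Theorem 3(b), $\|\Lambda_iD\tilde\pi^k(w)h\|\ge2^n$ for $k=k_0+nN+i$, wherever the Jacobian exists in $U$. Take $\lambda=2^{1/N}$. ∎

**Corollary 2 (Undecidability).** *There are a fixed regular instance of (4) and a computable sequence of open rational boxes $Q_n$, on which $\pi$ equals a fixed vertex, such that each $n$ satisfies one of the following:*

1. *$\operatorname{Lip}(\tilde\pi^k|_{Q_n})\to0$ geometrically;*
2. *$\|D\tilde\pi^k(w)\|\to\infty$ geometrically for almost every $w\in Q_n$.*

*No algorithm decides from $n$ which case holds.*

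*Proof.* Fix a two-counter machine for which halting from the initial counters $(n,0)$ is undecidable (Minsky 1967). Represent its states by disjoint closed rational subintervals of $[0,1]$ of positive length. Represent a counter value $j$ by any point of $[4^{-j}/2,4^{-j}]$. Add a fourth coordinate $\zeta\in[0,1]$.

A zero counter lies in $[\frac12,1]$ and a positive one in $[0,\frac14]$. So the state and the two zero tests determine one of finitely many disjoint closed boxes $X\subset[0,1]^4$. For a nonhalting state, let $F_X$ output the midpoint of the next state's interval, multiply each counter coordinate by $\frac14$, $1$ or $4$ as required, and apply the 33rd iterate of the tent map to $\zeta$. For a halting state, let $F_X$ be the identity. For a large integer $L$, the map
$$F=\min\Big\{1,\ \sum_X\big(F_X-L\operatorname{dist}_{\ell_1}(\cdot,X)\big)^+\Big\},$$
read coordinatewise, sends the cube to itself and equals $F_X$ on each $X$.

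This is a ReLU network with rational weights and biases. Multiplying the biases by an extra coordinate $s$ gives a network with $\Phi(s,sy)=(s,sF(y))$ for $s>0$. Apply Theorem 3 with $\Omega=\{(s,sy):1<s<2,\ y\in(0,1)^4\}$.

Let $\Omega_n\subset\Omega$ be the open polytope on which $y$ lies in the interior of the set encoding the initial configuration $(n,0)$. Compute an open rational box $Q_n$ inside the open polytope $U\cap\iota^{-1}(\Omega_n)$. If the machine halts, the iterates of $\Phi$ are eventually all equal on $\Omega_n$, and Theorem 3(c) gives case 1. Otherwise the tent map is applied forever, and the argument of Corollary 1 gives case 2. ∎

The proof of Theorem 3 has three parts. We show that (4) can run a simple class of register systems. We then show that such registers can evaluate a network, provided we may choose when each one is updated. Finally, we build a clock from further registers to enforce that schedule.

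### 4.1. From registers to polyhedra

A *register system* consists of a matrix $B\in\mathbb Q^{\nu\times\nu}$ and a label, *linear* or *monotone*, for each coordinate. It evolves by
$$v_{t+1,i}=(Bv_t)_i\quad\text{(linear)},\qquad v_{t+1,i}=\min\{v_{t,i},(Bv_t)_i\}\quad\text{(monotone)}.$$
We call the linear form $(Bv)_i$ the *row* of register $i$.

A real square matrix $B$ is *admissible* if there are a positive diagonal matrix $\Theta$ and a symmetric matrix $S$ such that, with $\hat B=\Theta^{-1}B\Theta$,
$$\Gamma=\begin{pmatrix}S-S^2&\hat B^T-S^2\\ \hat B-S^2&S-S^2\end{pmatrix}\succ0 .$$
Define the following subset of the open unit disc:
$$\mathcal R=\bigcup_{0<\alpha<1}\{z\in\mathbb C:|z-\alpha^2|<\alpha(1-\alpha)\}.$$
It contains $[0,1)$.

**Lemma 1.** *(a) The admissible matrices form an open set. (b) A block triangular matrix with admissible diagonal blocks is admissible. (c) A real normal matrix with spectrum in $\mathcal R$ is admissible.*

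*Proof.* Positive definiteness is an open condition, which gives (a). For (b), the direct sum of the diagonal blocks is admissible. A positive diagonal similarity that is constant on each block makes the other blocks arbitrarily small, so (a) applies.

For (c), choose a suitable $\alpha(z)=\alpha(\bar z)$ for each eigenvalue $z$. Take $\Theta=I$ and the real symmetric matrix $S=\alpha(B)$. In a unitary eigenbasis, $\Gamma$ splits into $2\times2$ Hermitian blocks with diagonal entries $\alpha(1-\alpha)$ and off-diagonal entries of modulus $|z-\alpha^2|$. ∎

**Lemma 2 (Realization).** *Consider a register system with $B$ admissible. Suppose $v_t\to0$ uniformly for $v_0$ in an open polytope $O$. Then there are a regular instance of (4), a vertex $x^*$, an open polytope $U$, a rational affine map $w\mapsto v_0$ from $U$ onto $O$, and an injective linear map $E$ such that*
$$\tilde\pi^k(w)=x^*+E(v_{k-1}-v_k)\qquad(w\in U,\ k\ge1). \tag{5}$$

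*Proof.* By openness we may take $\Theta$ and $S$ rational. Positive rescaling of the registers preserves the form of the dynamics, so assume $\Theta=I$. Put $T=I-S$ and $H=I-B$. Since $S-S^2\succ0$, we have $T\succ0$.

*The instance.* A rational $LDL^T$ factorization and the four-square theorem give a rational matrix $[C_1\ C_2]$, with independent columns, such that $\Gamma=2[C_1\ C_2]^T[C_1\ C_2]$. Define
$$A_j=[\,T\quad C_j^T\quad -C_j^T\,],\qquad Ev=(v,0,0),\qquad g=(0,\mathbf 1,\mathbf 1).$$
Then $A_jA_j^T=A_jE=T$, $A_2A_1^T=2T-H$ and $A_jg=0$. The orthogonal projector $P_j=I-A_j^TT^{-1}A_j$ onto $\ker A_j$ satisfies $P_jE=E-A_j^T$. Hence
$$E^TP_2P_1E=(E^T-A_2)(E-A_1^T)=B .$$

The trajectories from $O$ are uniformly bounded. Choose an integer $R>\sup\|Hv_t\|_\infty$. Let $x^*$ equal $R$ on the coordinates of the linear registers and $0$ elsewhere, and put $b_j=A_jx^*$.

Since $[C_1\ C_2]^T$ has full row rank, the rows of $A_1,A_2$ are jointly independent, and some vector $(\mathbf 1,y,0)$ lies in both kernels. Adding this vector and a large multiple of $g$ to $x^*$ gives a strictly positive feasible point. So the instance is regular. The columns of $A_1$ on the support of $x^*$ are columns of $T$ and thus independent, so $x^*$ is a vertex.

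*The inputs.* The matrix $H$ is invertible. Indeed, $Bv=v$ forces $\|P_1Ev\|=\|Ev\|$, so $Tv=A_1Ev=0$.

Also, $E^TP_2P_1$ is surjective. If $P_1P_2Ev=0$, then $(E-A_2^T)v=A_1^Tu$ for some $u$. The second block of this equation gives $C_1u+C_2v=0$, so $v=0$.

Define $v_0=H^{-1}E^TP_2P_1(w-x^*)$ and
$$U=\{x^*+u-R_2\,g:\ \|u\|_\infty<R_1,\ H^{-1}E^TP_2P_1u\in O\}.$$
The term $R_2g$ does not affect $v_0$. Choose the integer $R_1$ so large that $U$ is mapped onto $O$. The integer $R_2$ is chosen below.

*The iterates.* The correction for an affine set is normal to that set and does not affect the projection onto it. Let $x^*+s_k$ be the argument of $\pi_3$ in sweep $k$, and let $y_k=\tilde\pi^k(w)-x^*$. Then
$$s_1=P_2P_1u-R_2g,\qquad y_k=\max(s_k,-x^*),\qquad s_{k+1}=s_k-(I-P_2P_1)y_k .$$
If (5) holds before sweep $k$, then
$$s_k=s_1-(I-P_2P_1)E(v_0-v_{k-1}).$$
The first block of this vector is $Hv_{k-1}$. Every other coordinate is $-R_2$ plus a quantity bounded independently of $k$, $u$ and $R_2$. Choose $R_2$ so that these coordinates are negative, which makes $y_k$ vanish on them. On a linear register $y_k$ equals $(Hv_{k-1})_i$, and on a monotone register it equals $(Hv_{k-1})_i^+$. In both cases this is $v_{k-1,i}-v_{k,i}$, which proves (5) by induction. ∎

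### 4.2. Computing with a schedule

A *program* for a matrix $B$ is a finite list of steps acting on a vector $e$. In each step, simultaneously, every register is
$$\textit{held}\ \ (e_i\leftarrow e_i),\qquad\textit{set}\ \ (e_i\leftarrow(Be)_i),\qquad\text{or}\quad\textit{lowered}\ \ (e_i\leftarrow\min\{e_i,(Be)_i\}).$$

An admissible matrix is stable, so we need a way to amplify signals. The order of the updates provides one.

**Lemma 3 (Amplification).** *There are a normal matrix $B_0\in\mathbb Q^{4\times4}$ with spectrum in $\mathcal R$, and a program for $B_0$ that only holds and sets, whose linear map $G$ has an eigenvalue below $-1$.*

*Proof.* Let $\mu(z)=4+z-2z^2-4z^3$, and consider the skew-circulant matrix
$$H_0=\begin{pmatrix}4&4&2&-1\\1&4&4&2\\-2&1&4&4\\-4&-2&1&4\end{pmatrix}.$$
It is normal. Its eigenvalues are the values of $\mu$ at the roots of $z^4=-1$, namely
$$4+\tfrac5{\sqrt2}\pm i\big(2+\tfrac3{\sqrt2}\big),\qquad4-\tfrac5{\sqrt2}\pm i\big(2-\tfrac3{\sqrt2}\big).$$
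Each eigenvalue $\lambda$ satisfies $\sqrt3\,|\operatorname{Im}\lambda|<\operatorname{Re}\lambda$. Equivalently, $|2t-\lambda|<t$ for $t=\frac23\operatorname{Re}\lambda$. With $\alpha=1-ht$,
$$|1-h\lambda-\alpha^2|=h|2t-\lambda|+O(h^2),\qquad\alpha(1-\alpha)=ht+O(h^2).$$
So $B_0=I-hH_0$ has spectrum in $\mathcal R$ for a small rational $h\in(0,\frac14)$.

Setting register $i$ alone $n_0$ times performs $e_i\leftarrow e_i-(H_0e)_i/\delta$, where $\delta=4/(1-(1-4h)^{n_0})$. Choose $n_0$ so that $4<\delta<9/2$, and do this for $i=1,2,3,4$ in turn. If $L$ is the strictly lower triangular part of $H_0$, the resulting map is $G=I-(\delta I+L)^{-1}H_0$. The matrix
$$(\delta I+L)(I+G)=2\delta I+2L-H_0$$
is circulant, with eigenvalues $\mu(z)+2\delta-8$ for $z^4=1$. Here $\mu(1)=-1$, $\mu(-1)=5$, $\mu(\pm i)=6\pm5i$, and $0<2\delta-8<1$. Therefore $\det(I+G)<0$, and $G$ has a real eigenvalue below $-1$. ∎

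**Lemma 4 (Evaluating a network).** *For every network $\Phi$ there are a rational admissible matrix $B_c$ and a program for it, with state $e=(\xi,r)$, such that one run performs*
$$(\xi,r)\mapsto\big(\Phi(\xi),\ Mr+\Psi(\xi)\big). \tag{6}$$
*Here $\Psi$ is Lipschitz, $\Psi(0)=0$, and $M$ has spectral radius below $\kappa$. Moreover, a fixed step $j_0$ changes the block $\xi$ from its initial value to $0$.*

*Proof.* Appending an identity layer if needed, assume $\ell\ge2$. Identify layer $\ell$ with layer $0$, which stores the input.

*Parameters.* Fix a small rational $\epsilon>0$. By Lemma 3, some entry $\gamma=(G^{n_1})_{ij}$ of some power of $G$ has $|\gamma|\ge\epsilon^{-3}$. Since $\|B_0\|<1$, we can choose $n_2$ so that $\|B_0^{n_2}\|\le\frac12$ and $M_0=G^{n_1}B_0^{n_2}$ has norm at most $\epsilon$. With $\mathbf e_i$ denoting the standard basis vectors, put
$$u=(I-B_0^{n_2})^{-1}(I-B_0)\mathbf e_j,\qquad\psi=\frac{\mathbf e_i}{\epsilon^2\gamma},\qquad\varphi=\frac{M_0^T\psi}{\epsilon}.$$
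Then $\|u\|\le4$ and $\|\psi\|,\|\varphi\|\le\epsilon$.

*Registers.* Each neuron has a value register, scalar registers $p,q,b$, and a block $a\in\mathbb R^4$. Write $\xi^l$ for the vector of values of layer $l$. The rows for neuron $o$ of layer $l\in\{1,\dots,\ell\}$ are as follows.

| Register | Row |
|---|---|
| $p$ and $q$ | $\epsilon\,(W_l\xi^{l-1})_o$ |
| $a$ | $B_0a+\epsilon(q-p)u$ |
| $b$ | $\varphi^Ta$ |
| value | $\psi^Ta-\epsilon b$ |

The resulting matrix $B_c$ is within $O(\epsilon)$ of a fixed direct sum of copies of $B_0$ and zeros. By Lemma 1 it is admissible for small $\epsilon$. We also require $\epsilon^2<\kappa$.

*A subroutine.* For one neuron, let WRITE be the following sequence. Registers that are not mentioned are held.

1. Set $b$.
2. Set the whole block $a$, $n_2$ times.
3. Set $p$ and $q$, which makes them equal.
4. Run the program of Lemma 3 on $a$, $n_1$ times.
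5. Set the value register.

Suppose that $q-p=y$ and $a=a^0$ on entry. After step 2 we have $a=B_0^{n_2}a^0+\epsilon y\mathbf e_j$. After step 4 we have $a=M_0a^0+\epsilon yG^{n_1}\mathbf e_j$. The new value is
$$\psi^TM_0a^0+\epsilon y\,\psi^TG^{n_1}\mathbf e_j-\epsilon\varphi^Ta^0=y/\epsilon ,$$
whatever $a^0$ was.

*The program.* For $l=1,\dots,\ell$, do the following.

* Set all $p,q$ in layers $l-1$ and $l$. In layer $l$ both vectors now equal $\epsilon z$, where $z=W_l\xi^{l-1}$.
* Run WRITE in parallel on layer $l-1$. Its last step changes $\xi^{l-1}$ to $0$.
* Lower all $p$ in layer $l$. Their rows are now $0$, so $q-p=\epsilon z-\min(\epsilon z,0)=\epsilon z^+$.
* Run WRITE in parallel on layer $l$. This gives $\xi^l=z^+$.

Let $\xi=\xi^0$, and let $r$ collect all other registers. The run replaces $\xi$ by $\Phi(\xi)$, and $j_0$ is the last step of the first WRITE.

Every operation is linear except lowering, and the results of lowering depend only on the initial $\xi$. So the run has the form (6). To find $M$, take $\xi=0$. Each neuron undergoes WRITE twice, both times with $y=0$. Its block $a^0$ becomes $M_0^2a^0$, its register $b$ becomes $\varphi^TM_0a^0$, and its other registers end at $0$. Hence the spectral radius of $M$ is at most $\epsilon^2$. ∎

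### 4.3. Generating the schedule

Dykstra's algorithm converges, so any clock inside it must run down. The next lemma gives a clock with arbitrarily many ticks per period that loses only a constant factor per period.

**Lemma 5 (Clock).** *Let $N\ge4$ and $\rho=\cos^{4N}(\pi/N)$. Then $\kappa\le\rho^N\le\frac14$. There are a register system with admissible matrix, containing registers $\tau^1,\dots,\tau^N$, an open polytope $O_0$ of initial states, and $\eta>0$, such that on $O_0$:*

*(a) the state at time $t$ is a linear function of the initial state, with operator norm $O(\rho^t)$;*

*(b) for $t\ge1$, the drop $\tau^j_{t-1}-\tau^j_t$ is at least $\eta\rho^t$ if $t\equiv j\pmod N$, and is zero otherwise.*

*Proof.* The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$, starting from $\frac12$. Hence
$$2^{-32}=\cos^{64}(\pi/4)\le\rho^N\le e^{-2\pi^2}<\tfrac14 .$$

Index $\mathbb R^N$ by residues modulo $N$. Let $(\Pi c)(l)=c(l-1)$ and
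$$K=\Big(\frac{2I+\Pi+\Pi^T}{4}\Big)^{2N}-\frac1N\mathbf 1\mathbf 1^T .$$
Take two blocks $c,c'$ of linear registers, with rows $Kc$ and $K\Pi c'$. Let $\tau^j$ be monotone, with row $c(0)-c'(j-1)$.

The circulant matrices $K$ and $K\Pi$ vanish on constant vectors. At a nonzero frequency $\theta$, where $2\pi/N\le|\theta|\le\pi$, their eigenvalues are $\alpha^2$ and $\alpha^2e^{-i\theta}$, with
$$\alpha=\cos^{2N}(\theta/2)\le e^{-N\theta^2/4}\le e^{-|\theta|}<\frac1{1+|\theta|}.$$
If $\alpha>0$, it follows that $|\alpha^2e^{-i\theta}-\alpha^2|\le\alpha^2|\theta|<\alpha(1-\alpha)$. Both spectra therefore lie in $\mathcal R$, and Lemma 1 shows that the system is admissible. Also $\|K\|=\|K\Pi\|=\rho$.

Put $\chi(l)=\cos(2\pi l/N)$, $\gamma=1-\chi(1)$ and $\eta=\gamma\rho^N/5$. Let $O_0$ be an open rational box on which
$$\|c_0-(1+2\eta)\chi\|<\eta/2,\qquad\|c'_0-\chi\|<\eta/2,\qquad4\eta<\tau_0^j<5\eta .$$
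At time $t$, the row of $\tau^j$ differs from $\rho^t\big(1+2\eta-\chi(t+1-j)\big)$ by less than $\eta\rho^t$. Call $t$ *low* if $t+1\equiv j\pmod N$. At low times the row lies in $(\eta\rho^t,3\eta\rho^t)$, and at other times it exceeds $\gamma\rho^t$.

Any $N$ consecutive times include a low one, so $\tau^j_t\le5\eta\rho^{t-N}=\gamma\rho^t$ for all $t$. Thus $\tau^j$ changes only at low times. At a low time $t$, it holds either its initial value or the row value from an earlier low time. In both cases $\tau_t^j\ge4\eta\rho^t$, since $\rho^N\le\frac14$. It therefore drops to the current row value, by at least $\eta\rho^t$. This proves (b). The times of the drops do not depend on the initial state, which gives (a). ∎

### 4.4. Assembling the instance

*Proof of Theorem 3.* Apply Lemma 4 to the network $\kappa\Phi$. Append steps that hold every register, so that the program has $N\ge4$ steps and step $N$ holds everything. Let $\mathsf S_i,\mathsf H_i\subseteq\{1,\dots,N\}$ be the steps at which register $i$ is set and held, respectively. Take the clock of Lemma 5 for this $N$.

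*The intended trajectory.* Start from $\hat e_1=(\xi,r)$ with $\xi\in\Omega$ and $\|r\|_\infty<1$. Obtain $\hat e_{t+1}$ from $\hat e_t$ by the step congruent to $t$ modulo $N$. By positive homogeneity, the first block after $n$ runs is $\kappa^n\Phi^n(\xi)=O(\kappa^n)$. Since $M$ has spectral radius below $\kappa$, (6) shows that the second block is also $O(\kappa^n)$. Each step is Lipschitz and fixes $0$, and $\kappa\le\rho^N$. Hence, uniformly over these initial states,
$$\|\hat e_t\|=O(\rho^t). \tag{7}$$

*The register system.* Add to the clock a linear register $\sigma^j$ with row $\tau^j$, for each $j$. Add a monotone register $f_i$ for each register of the program. Define the linear forms
$$\Delta^j=\sigma^j-\tau^j,\qquad e_i=f_i-\sum_{j\in\mathsf S_i}\sigma^j ,$$
and give $f_i$ the row
$$(B_ce)_i+\sum_{j\in\mathsf S_i}\tau^j+\sum_{j\in\mathsf H_i}\Delta^j .$$
Finally, let $o^0$ denote the $\xi$-block of $e$, and add blocks of linear registers $o^1,\dots,o^{N-1}$, where $o^i$ has row $o^{i-1}$.

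The full matrix is rational and block triangular. Its diagonal blocks are the clock matrix, $B_c$ and zeros, so it is admissible. Since $\sigma^j_{t+1}=\tau^j_t$,
$$e_{t+1,i}=\min\Big\{e_{t,i}+\sum_{j\in\mathsf S_i}\Delta^j_t,\ \ (B_ce_t)_i+\sum_{j\in\mathsf H_i}\Delta^j_t\Big\}. \tag{8}$$

*Initial states.* By (7), there is a positive integer $L$ with $L\eta\rho^t\ge\|(I-B_c)\hat e_t\|_\infty$ for all $t\ge1$ and all intended trajectories. For an integer $L'$, define the open polytope $O$ by these conditions:

* the clock state lies in $L\,O_0$;
* the vector $\hat e_1:=\big(f_{0,i}-\sum_{j\in\mathsf S_i}\tau_0^j\big)_i$ lies in $\Omega\times\{\|r\|_\infty<1\}$;
* $\sigma_0^N\in(L',L'+1)$, and all remaining registers lie in $(0,1)$.

Step $N$ holds everything, so $\sigma^N$ enters the row of every $f_i$ with coefficient $1$. For large $L'$ we therefore have $f_1=f_0$, and so $e_1=\hat e_1$.

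For $t\ge1$, $\Delta_t^j$ is the drop in Lemma 5(b). It vanishes unless $j\equiv t$, and in that case, by positive homogeneity of the clock, it is at least $L\eta\rho^t$. Suppose $e_t=\hat e_t$. If the current step sets register $i$, the second term in (8) attains the minimum. If it holds register $i$, the first term does. If it lowers register $i$, both sums vanish. In every case (8) executes the step. Thus $e_t=\hat e_t$ for all $t\ge1$.

*Conclusion.* By (7) and Lemma 5(a), the full state $v_t$ is $O(\rho^t)$ uniformly on $O$. Apply Lemma 2, and let $\iota(w)$ be the $\xi$-block of $\hat e_1$. This is a rational affine map of $U$ onto $\Omega$. Part (a) follows from (5) and (F1).

For (b), let $t=nN+j_0$. The defining property of step $j_0$ gives
$$o^i_{t+i}-o^i_{t+i+1}=o^0_t-o^0_{t+1}=\kappa^n\Phi^n(\iota(w)).$$
The left side is a fixed linear function of $v_{k-1}-v_k$ for $k=t+i+1$. Since $E$ is injective, (5) gives (b) with $k_0=j_0+1$.

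For (c), take two inputs in $Q$ at distance $\delta$. After $n$ runs, their $\xi$-blocks differ by $O(\kappa^n\delta)$ by hypothesis. By (6), so do their $r$-blocks. As in (7), the vectors $e_t$ then differ by $O(\rho^t\delta)$. Lemma 5(a) gives the same bound for the clock, and hence it holds for all of $v_t$. Equation (5) finishes the proof. ∎

## 5. Extension to other splittings

For general constraints, Cristian et al. suggest using one set per constraint. They also assume a bounded feasible region in their analysis. Neither choice removes the phenomenon.

**Proposition 1.** *Theorem 3 and its corollaries remain true if each sweep visits the equations and the bounds one at a time. They also remain true if the orthant is replaced by a sufficiently large box $[0,L]^d$.*

*Proof.* Use rational Gram–Schmidt to make the rows within each $A_j$ orthogonal, without changing $\mathcal P_j$. Successive projection onto these hyperplanes equals $\pi_j$, and their corrections have no effect. The halfspaces $x_i\ge0$ act on separate coordinates, so visiting them in turn reproduces the orthant step, including its correction. The iterates are thus unchanged. In the proof of Lemma 2, the arguments of $\pi_3$ are bounded uniformly in $k$ and $w\in U$. Large upper bounds are therefore never active. ∎

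There is, however, a simple remedy. The simultaneous form of Dykstra's algorithm (Gaffke and Mathar 1989) starts from $x=w$ and $z_j=0$, and repeats
$$y_j=\pi_j(x+z_j),\quad z_j\leftarrow x+z_j-y_j\quad(j=1,\dots,J),\qquad x\leftarrow\frac1J\sum_jy_j .$$
Let $\bar\pi^k(w)$ be the result of $k$ rounds. A round uses the same $J$ projections as a sweep.

**Proposition 2.** *For any number of intersecting closed convex sets, $\operatorname{Lip}(\bar\pi^k)\le\frac12\sqrt{2k-1}+\frac12$. If the sets are polyhedra, then $\sum_k\|D\bar\pi^k(w)-D\pi(w)\|^2<\infty$ for almost every $w$.*

*Proof.* We use the product-space device of Pierra (1984). In $(\mathbb R^d)^J$, run the two-set algorithm with the diagonal as the first set and $\mathcal P_1\times\dots\times\mathcal P_J$ as the second. Then $\bar\pi^k(w)$ is the mean of the $J$ blocks of the output at $(w,\dots,w)$. The diagonal embedding has norm $\sqrt J$ and the mean has norm $1/\sqrt J$, so Theorem 1 gives the first claim.

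In the product space, both the iterates and the exact projection depend on the input only through its mean. So the exceptional set in Theorem 2 is invariant under translations orthogonal to the diagonal. By Fubini's theorem, it meets the diagonal in a null subset of the diagonal. This gives the second claim. ∎

**Conclusions.** The way a feasible region is split does not affect the limit of Dykstra's algorithm, but it can determine whether the gradients converge. Two-set and averaged layers have Lipschitz constant $O(\sqrt k)$, and for polyhedra their gradients are asymptotically correct almost everywhere. Cyclic layers with three sets have neither guarantee.

Our three-set examples are worst-case constructions. Their dimension is large, the guaranteed growth factor per sweep is close to one, and the vertex is degenerate. Degenerate vertices are common in matching and shortest path polytopes, but we do not claim that explosion occurs for those particular polytopes. Whether it does, and the smallest dimension in which it can occur, are left open.
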